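# ON THE GLOBAL COST OF MARGINAL REGRET BOUND MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal regret bound minimization chooses each proximal function greedily, making the next increment of the regret bound as small as possible. For diagonal matrices it yields AMX, which replaces the sum of squares in AdaGrad by a weighted running maximum. We ask whether some weighting, chosen without looking at the gradients, makes the greedy choice globally near-optimal. No deterministic weighting does: the best one loses a factor $\Theta(T^{1/4})$. A random weighting does. If the squared distance in each marginal problem is multiplied by a fresh exponential variable, the expected bound is within $\sqrt\pi$ of its minimum in hindsight. No running-maximum rule has a smaller asymptotic ratio, however its randomness is correlated over time. Full matrices have no running maximum, yet the same greedy rule has ratio at most $2.22$ in every dimension, and at most $2.55$ when the losses have arbitrary matrix curvature.

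## 1 INTRODUCTION

Adaptive methods are usually derived from a regret bound that holds for every increasing sequence of proximal functions. AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) minimizes this bound over the whole past, which leads to a sum of squared gradients. The paper *On the Marginal Regret Bound Minimization of Adaptive Methods*, called the AMX paper below, minimizes only the newest increment. This leads to a running maximum of the gradients with multipliers $c_t$. Xia et al. (2024) study step sizes of the same form for the subgradient method.

The AMX paper notes that a marginal optimum need not be a global one, and it leaves the search for better multipliers to future work. It does not measure the gap. Since a maximum discards every gradient below the current record, one might expect the gap to be unavoidable.

We ask: *can a sequence of multipliers, fixed in advance, make marginal minimization globally optimal up to a constant, and which sequence is best?* Our contributions are as follows.

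- We determine the best sequence for diagonal matrices. It is i.i.d. and heavy-tailed, and its competitive ratio is exactly $\sqrt\pi$. The matching lower bound covers all joint distributions of the multipliers.
- We show that randomness is necessary. Deterministic multipliers lose a factor $\Omega(T^{1/4})$, both in the bound and in the actual regret.
- We prove a dimension-free guarantee for full matrices. It allows non-commuting distance bounds and non-commuting curvature. For convex losses it gives the bound of full matrix AdaGrad up to a constant, with no accumulator of squared gradients.

## 2 BACKGROUND

**Notation.** Variables are $d\times k$ matrices, and $k=1$ is the vector case. We write $\langle x,y\rangle=\mathrm{tr}(x^\top y)$ and $\|x\|_H^2=\mathrm{tr}(x^\top Hx)$. The spectral norm is $\|\cdot\|_{\rm op}$, and $\preceq$ is the semidefinite order. For singular $H\succeq0$ we set $\|g\|^2_{H^{-1}}=\lim_{\delta\downarrow0}\|g\|^2_{(H+\delta I)^{-1}}$, so that $0/0=0$. Finally, $G_t=\sum_{s\le t}g_sg_s^\top$.

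**Online Learning Framework.** The learner plays $x_t$ in a compact convex set $\mathcal X$. It then observes a gradient $g_t$ and a curvature matrix $M_t\succeq0$ such that
$$f_t(x)\ge f_t(x_t)+\langle g_t,x-x_t\rangle+\tfrac12\|x-x_t\|^2_{M_t}\qquad(x\in\mathcal X).$$
For a convex loss one may take $M_t=0$. The regret is $R(T)=\sum_t f_t(x_t)-f_t(x^*)$. The learner also knows a *distance bound* $P_t\succ0$ with $(x_t-x^*)(x_t-x^*)^\top\preceq P_t$.

**Mirror Descent Setup.** We absorb the step size into the proximal matrix and use
$$x_{t+1}=\operatorname{argmin}_{x\in\mathcal X}\ \langle g_t,x\rangle+\tfrac12\|x-x_t\|^2_{H_t},\tag{1}$$
breaking ties by the point closest to $x_t$. A sequence $H$ with $H_0\succeq0$ is *admissible* if $H_t\succeq H_{t-1}+M_t$ for all $t$. Define
$$\mathrm{Pen}(H)=\sum_{t=1}^T\mathrm{tr}\big(P_t(H_t-H_{t-1}-M_t)\big),\qquad \mathrm{Stab}(H)=\sum_{t=1}^T\|g_t\|^2_{H_t^{-1}},$$
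and $\tilde R(H)=\mathrm{Pen}(H)+\mathrm{Stab}(H)$. The following bound is standard.

**Proposition 2.1** *Every admissible $H$ satisfies $2R(T)\le\|x_1-x^*\|^2_{H_0}+\tilde R(H)$.*

In the *diagonal setting*, $k=1$, $M_t=0$, $H_0=0$, all $H_t$ are diagonal, and $P_t=D_t^2I$. There the proposition needs only $D_t\ge\|x_t-x^*\|_\infty$. With $H_t=2\,\mathrm{diag}(h_t)/\alpha_t$, it is Theorem 2.1 of the AMX paper, up to constants that do not affect the ratios below.

Let $\mathrm{OPT}$ be the infimum of $\tilde R(B)$ over admissible sequences with $B_0=0$, on the same data $(g_t,M_t,P_t)$. In the diagonal setting $B$ is diagonal. If $P_t=D^2I$ and $M_t=0$, a constant $B_1=\dots=B_T$ is optimal, and
$$\mathrm{OPT}=2D\sum_i\|g_{1:T,i}\|_2\quad\text{(diagonal)},\qquad \mathrm{OPT}=2D\,\mathrm{tr}\,G_T^{1/2}\quad\text{(full)}.$$
A rule has *ratio* $\Gamma$ if $\mathbb E\tilde R(H)\le\Gamma\cdot\mathrm{OPT}$ on all data fixed in advance. Section 5 also treats data that depend on the iterates.

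**Known Competitive Ratios.** McMahan & Streeter (2010) introduced this comparison for adaptive regularization and obtained $\sqrt2$ for a constant distance. For a scalar $H_t$ and non-increasing distances, Ito et al. (2024) obtain $4$. For a scalar $H_t$ with scalar curvature, Bartlett et al. (2007) obtain $2$; see also Orseau & Hutter (2021). The matrix analyses of Duchi et al. (2011) and Xie et al. (2025) use a constant distance and no curvature. All these rules accumulate a contribution from every nonzero gradient.

## 3 THE MOTIVATION: A RANDOM DISTANCE IN THE MARGINAL PROBLEM

Put $K_t=H_{t-1}+M_t$. For a weight $z_t>0$, the marginal problem is
$$H_t=\operatorname{argmin}_{H\succeq K_t}\ z_t\,\mathrm{tr}\big(P_t(H-K_t)\big)+\|g_t\|^2_{H^{-1}}.\tag{2}$$
The weight $z_t=1$ minimizes the increment of $\tilde R$ exactly. In the diagonal setting the solution is
$$H_{t,i}=\max\{H_{t-1,i},\,w_t|g_{t,i}|\},\qquad w_t=\frac1{D_t\sqrt{z_t}}.\tag{3}$$
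This is AMX with $w_t=2c_t/\alpha_t$. Choosing its multipliers is therefore the same as weighting the marginal problems.

Exact marginal minimization is far from optimal. With $D_t=g_t=1$ it pays $1+T$, whereas $\mathrm{OPT}=2\sqrt T$. No single gradient justifies raising $H$, although all of them together do. Up to scale, exactly one distribution of weights removes this discrepancy.

**Proposition 3.1** *Let $d=1$ and $D_t=D$, and use i.i.d. positive weights $Z_t$ in (3). Then $H_T$ has the same law as the global minimizer*
$$\operatorname{argmin}_{h\ge0}\ \Big\{Z_1D^2h+\sum_{t\le T}g_t^2/h\Big\}$$
*for all $T$ and all gradients if and only if $Z_1$ is exponentially distributed.*

To see this, write $\bar F(a)=\Pr(Z_1\ge a)$ and $a_t=g_t^2/(Dh)^2$. The two distribution functions at $h$ are $\prod_t\bar F(a_t)$ and $\bar F(\sum_ta_t)$. They agree for all $a_t\ge0$ exactly when $\bar F$ is exponential.

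Estimating a sum by a minimum of exponentials is a classical sketching device (Cohen, 1997; Stoev et al., 2007). Replacing gradual investment by occasional random purchases is also familiar from online network design (Meyerson, 2001; Awerbuch et al., 2004). We borrow both ideas. The main work is to show that no other weighting does better, and to handle full matrices, where the product formula is unavailable.

## 4 THE OPTIMAL MEMBER OF THE AMX CLASS: RAMX

---
**Algorithm 1** Randomized AMX (RAMX)

1. **Input:** $x_1\in\mathcal X$, and $H_0=0$ (diagonal) or $H_0=\epsilon I$ with $\epsilon>0$ (full)
2. **for** $t=1$ **to** $T$ **do**
3. &emsp;Observe $g_t,M_t,P_t$, then draw an independent exponential $Z_t$ of mean one
4. &emsp;Compute $H_t$ from (2) with $z_t=Z_t$; in the diagonal setting use (3)
5. &emsp;Compute $x_{t+1}$ from (1)
6. **end for**
---

For a constant distance and $\alpha_t=\alpha/\sqrt t$, diagonal RAMX is AMX with $c_t\propto(tZ_t)^{-1/2}$. The AMX paper rejects multipliers of order $t^{-1/2}$. These have mean and median of that order, but infinite variance.

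**Theorem 4.1** *In the diagonal setting with $D_1\ge\dots\ge D_T>0$, RAMX has ratio $\sqrt\pi$.*

For the converse we allow a larger class than AMX. Take $d=1$ and $D_t=1$. A *running-maximum rule* has the form
$$H_t=\max\{H_{t-1},\varphi_t(g_t)\},\qquad H_0=0,$$
where $(\varphi_1,\dots,\varphi_T)$ is a random tuple of nonnegative functions drawn before the game. Its joint law is arbitrary and may depend on $T$.

**Theorem 4.2** *The infimum of the ratios of running-maximum rules with horizon $T$ tends to $\sqrt\pi$ as $T\to\infty$.*

Thus correlations over time, nonlinear dependence on the gradient and knowledge of the horizon give no asymptotic improvement. The next result shows that a bounded ratio needs at least $\log_2T-O(1)$ random bits.

**Theorem 4.3**

*(a) If the tuple $(\varphi_t)$ takes at most $2^b$ values, its ratio is at least $\frac12(T/2^b)^{1/4}$. The deterministic choice $w_t=T^{1/4}$ has ratio $T^{1/4}$.*

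*(b) For any deterministic positive multipliers in (3), there are linear losses on $[-1,1]$ for which the algorithm started at $0$ has $R(T)/\|g_{1:T}\|_2=\Omega(T^{1/4})$.*

The proofs are in Appendix A.

**Example.** Let $d=1$ and $D=1$. The AMX paper recommends $c_t=1$, that is, $w_t=w\sqrt t$ for a constant $w$. On its example $|g_t|=t^{-1/2}$, this rule has $\tilde R\ge w+(\ln T)/w$, while RAMX has $\mathbb E\tilde R\le2\sqrt{\pi(1+\ln T)}$. Next consider a rare feature with $j$ unit gradients, the last one at time $T$. The recommended rule pays at least $w\sqrt T$, while RAMX pays at most $2\sqrt{\pi j}$ in expectation.

## 5 FULL MATRIX PROXIMAL FUNCTIONS

Appendix B of the AMX paper constrains only the trace of the increment. Its proof bounds the largest eigenvalue of the increment by its trace, which can fail for indefinite increments. We therefore keep the semidefinite constraint in (2).

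The substitutions $H\mapsto P^{1/2}HP^{1/2}$, $K\mapsto P^{1/2}KP^{1/2}$ and $g\mapsto P^{1/2}g$ reduce one step of (2) to the case $P=I$. In that case, write
$$F_K(z)=\min_{H\succeq K}\ z\,\mathrm{tr}(H-K)+\|g\|^2_{H^{-1}}\qquad(K\succ0,\ z>0).$$

**Proposition 5.1** *The minimizer $H=K+\Lambda$ is unique. With $Y=H^{-1}g$, it satisfies*
$$YY^\top\preceq zI,\qquad (zI-YY^\top)\Lambda=0,\qquad \operatorname{rank}\Lambda\le\operatorname{rank}g.\tag{4}$$
*Moreover, $Y$ attains the maximum in*
$$F_K(z)=\max_{\|W\|_{\rm op}\le\sqrt z}\ 2\langle g,W\rangle-\|W\|_K^2.\tag{5}$$

For vectors, (5) is the trust-region problem (Moré & Sorensen, 1983). If $\|K^{-1}g\|_2\le\sqrt z$, then $H=K$. Otherwise
$$H=K+\lambda uu^\top,\qquad u=z^{-1/2}(K+\lambda I)^{-1}g,$$
where $\lambda>0$ makes $u$ a unit vector. So RAMX draws a random trust radius, and it permanently keeps the damping it needed along the step.

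The next theorem allows the data and the comparator to react to the algorithm. We call a quantity of round $t$ *predictable* if it is determined before $Z_t$ is drawn. It may depend on $Z_1,\dots,Z_{t-1}$ and on $g_t$.

**Theorem 5.1** *Let the data be predictable, with $P_1\succeq\dots\succeq P_T\succ0$. Let $B$ be a predictable admissible sequence with $B_0\preceq\epsilon I$. For every $s>0$, full matrix RAMX satisfies*
$$\mathbb E\tilde R(H)\le2\,\mathbb E\,\mathrm{Pen}(H)\le\frac{\mathbb E\,\mathrm{Pen}(B)+2s\,\mathbb E\,\mathrm{Stab}(B)}{1-e^{-s}}.\tag{6}$$

**Corollary 5.1** *For non-increasing $P_t$ and all $d,k,T,\epsilon$, RAMX has ratio $2.55$. If all $M_t=0$, it has ratio $2.22$. For arbitrary predictable data with non-increasing $P_t$, it satisfies $\mathbb E\tilde R(H)\le6.46\,\mathbb E\,\mathrm{OPT}$.*

No commutation among the matrices $P_t$, $M_t$ and $g_tg_t^\top$ is assumed. The ratio $2.22$ for full matrices is below the ratio $4$ that Ito et al. (2024) prove for scalars. The ratio $2.55$ extends the guarantee of Bartlett et al. (2007) from scalar to matrix curvature, with a slightly larger constant. The next corollary turns these comparisons into regret bounds.

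**Corollary 5.2** *Suppose $\|x-y\|_{\rm op}\le D$ on $\mathcal X$, and run RAMX with $P_t=D^2I$ on predictable data. Then*
$$\mathbb ER(T)\le\frac{\epsilon dD^2}2+1.28\inf_{A\succeq0}\Big\{D^2\,\mathrm{tr}A+\mathbb E\sum_t\|g_t\|^2_{(A+M_1+\dots+M_t)^{-1}}\Big\}.\tag{7}$$
*If all $M_t=0$, put $\mathcal G=\min\{\mathrm{tr}\,(\mathbb EG_T)^{1/2},\ \sqrt2\,\mathbb E\,\mathrm{tr}\,G_T^{1/2}\}$. Then*
$$\mathbb ER(T)\le\frac{\epsilon dD^2}2+2.22\,D\mathcal G,\qquad \mathbb E\,\#\{t:H_t\ne H_{t-1}\}\le\frac{2.22\,\mathcal G}{\epsilon D}.\tag{8}$$

The first bound in (8) is, up to a constant, that of full matrix AdaGrad and of one-sided Shampoo (Xie et al., 2025). Given a prior bound $\bar{\mathcal G}\ge\mathcal G$, the choice $\epsilon=\bar{\mathcal G}/(dD)$ gives regret $2.72D\bar{\mathcal G}$ with at most $2.22d$ expected changes of the matrix in the entire run. Applied to each coordinate, Theorem 5.1 also covers diagonal RAMX started at $\epsilon I$ on predictable data. The proofs are in Appendix B.

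**Example.** Let $\mathcal X$ be the unit spectral ball in $\mathbb R^{d\times d}$. Suppose $g_tg_t^\top=I$ and $M_t=I-ee^\top$ for a unit vector $e$. The scalar strong convexity is zero, so the bound of Bartlett et al. (2007) has order $d\sqrt T$, as does $\mathrm{tr}\,G_T^{1/2}$. Taking $A=\sqrt T\,ee^\top$ and $\epsilon=1$ in (7) gives $O(\sqrt T+d\log T)$.

## 6 CONCLUSION

Marginal minimization of the regret bound is globally optimal up to a constant once its distance term receives an exponential random weight. Among running-maximum rules the best constant is $\sqrt\pi$, while deterministic rules lose $\Theta(T^{1/4})$ at best. Without curvature, the best dimension-free constant for full matrices lies between $\sqrt\pi\approx1.77$ and $2.22$; we have not determined it. The guarantees hold in expectation, and we make no empirical claims. For a constant distance without curvature, AdaGrad's $\sqrt2$ remains smaller, and Theorem 4.2 shows that no running maximum can reach it.

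## REFERENCES

- *On the Marginal Regret Bound Minimization of Adaptive Methods.* Manuscript (the AMX paper).
- B. Awerbuch, Y. Azar, Y. Bartal. On-line generalized Steiner problem. *Theoretical Computer Science*, 2004.
- P. Bartlett, E. Hazan, A. Rakhlin. Adaptive online gradient descent. *NIPS*, 2007.
- S. Ben-David, A. Borodin, R. Karp, G. Tardos, A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 1994.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- S. Ito, T. Tsuchiya, J. Honda. Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. arXiv:2403.00715, 2024.
- H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.
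- A. Meyerson. Online facility location. *FOCS*, 2001.
- J. Moré, D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
- L. Orseau, M. Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.
- S. Stoev, M. Hadjieleftheriou, G. Kollios, M. Taqqu. Norm, point, and distance estimation over multiple signals using max-stable distributions. *ICDE*, 2007.
- Y. Xia, Y. Zhang, Z. Zhu. Lipschitz-free projected subgradient method with time-varying step-size. arXiv:2410.22336, 2024.
- S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: a unified analysis. arXiv:2503.10537, 2025.

## A PROOFS FOR SECTIONS 2 AND 4

### A.1 PROOF OF PROPOSITION 2.1

The optimality condition for (1) and Young's inequality give
$$2\langle g_t,x_t-x^*\rangle\le\|x_t-x^*\|^2_{H_t}-\|x_{t+1}-x^*\|^2_{H_t}+\|g_t\|^2_{H_t^{-1}}.$$
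Subtract $\|x_t-x^*\|^2_{M_t}$ and sum over $t$. With $\Lambda_t=H_t-H_{t-1}-M_t\succeq0$, this gives
$$2R(T)\le\|x_1-x^*\|^2_{H_0}+\sum_t\|x_t-x^*\|^2_{\Lambda_t}+\mathrm{Stab}(H).$$
In both settings $\|x_t-x^*\|^2_{\Lambda_t}\le\mathrm{tr}(P_t\Lambda_t)$. ∎

### A.2 PROOF OF THEOREM 4.1

Both $\tilde R$ and $\mathrm{OPT}$ split over coordinates, so take $d=1$. Let $V_t=\sum_{s\le t}g_s^2/D_s^2$. Rounds with $V_t=0$ cost nothing. Otherwise $H_t^{-2}=\min_{s\le t}Z_sD_s^2/g_s^2$ is exponential with rate $V_t$, so
$$\mathbb EH_t=\sqrt{\pi V_t},\qquad \mathbb EH_t^{-1}=\tfrac12\sqrt{\pi/V_t}.$$
We have $g_t^2=D_t^2(V_t-V_{t-1})$ and $(V_t-V_{t-1})/(2\sqrt{V_t})\le\sqrt{V_t}-\sqrt{V_{t-1}}$. Therefore
$$\mathbb E\tilde R(H)\le2\sqrt\pi\sum_tD_t^2\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big)=\sqrt\pi\sum_t2\delta_t\sqrt{V_t},$$
where $\delta_t=D_t^2-D_{t+1}^2\ge0$ and $D_{T+1}=0$.

Let $B$ be admissible with $B_0=0$ and finite cost. Then $2\sqrt{V_t}\le B_t+V_t/B_t$. Summation by parts gives $\sum_t\delta_tB_t=\mathrm{Pen}(B)$. Since $B$ is non-decreasing,
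$$\sum_t\frac{\delta_tV_t}{B_t}=\sum_{s:\,g_s\ne0}\frac{g_s^2}{D_s^2}\sum_{t\ge s}\frac{\delta_t}{B_t}\le\sum_s\frac{g_s^2}{B_s}=\mathrm{Stab}(B).$$
Hence $\mathbb E\tilde R(H)\le\sqrt\pi\,\tilde R(B)$. ∎

### A.3 PROOF OF THEOREM 4.2

The upper bound is Theorem 4.1. For the lower bound, consider a rule with finite ratio $\Gamma$, so that
$$\mathbb E\Big[H_T+\sum_tg_t^2/H_t\Big]\le2\Gamma\|g_{1:T}\|_2\quad\text{for every }g.\tag{9}$$
The zero input forces $\varphi_t(0)=0$ almost surely. Put $w_t=\varphi_t(1)$ and $N_t(h)=\#\{s\le t:w_s>h\}$. We test the rule on sparse inputs, and then average over their length and density.

**Step 1: sparse inputs.** Fix $n\le T$ and $q>0$, and put $p=1-e^{-q}$. Let $g_1,\dots,g_n$ be i.i.d. Bernoulli($p$), independent of the rule, and let the later gradients vanish. Then $\mathbb E\|g_{1:T}\|_2\le\sqrt{qn}$.

Conditionally on $w$,
$$\Pr(H_n>h)=1-e^{-qN_n(h)},\qquad \Pr(g_t=1,\ H_t\le h)=p\,e^{-qN_t(h)}\mathbf 1\{w_t\le h\}.$$
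The terms removed by the indicator sum over $t$ to at most $p\sum_{j\ge1}e^{-qj}\le1$. Now use $H\ge\int_1^\infty\mathbf 1\{H>h\}\,dh$ and $1/H\ge\int_1^\infty\mathbf 1\{H\le h\}h^{-2}\,dh$ in (9). We obtain
$$1+2\Gamma\sqrt{qn}\ \ge\ \mathbb E\int_1^\infty\Big[1-e^{-qN_n(h)}+\frac p{h^2}\sum_{t\le n}e^{-qN_t(h)}\Big]dh.\tag{10}$$

**Step 2: averaging over the length.** Let $m=\lceil\sqrt T\rceil$ and $L=\sum_{t=m}^{T-1}1/t$, and restrict $q$ to $[m^{-1},m^{-1/2}]$. Define $a_n=n^{-1/2}-(n+1)^{-1/2}$ for $m\le n<T$, and $a_T=T^{-1/2}$. Then
$$\sum_{n\ge t}a_n=t^{-1/2}\quad(m\le t\le T),\qquad \sum_na_n\sqrt n\le1+L/2.$$
Put $\eta=\min\{(m/(m+1))^{3/2},\,1-m^{-1/2}\}$. Then $a_n\ge\eta n^{-3/2}/2$ and $p\ge\eta q$. Multiply (10) by $a_n$, sum over $n$, and discard nonnegative terms:
$$m^{-1/2}+\Gamma\sqrt q\,(2+L)\ \ge\ \eta\,\mathbb E\sum_{t=m}^{T-1}t^{-3/2}\int_1^\infty\Big[\frac{1-e^{-qN_t(h)}}2+\frac{qt}{h^2}e^{-qN_t(h)}\Big]dh.\tag{11}$$

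**Step 3: averaging over the density.** For $r>1$ define
$$J_r(\nu)=\int_{1/r}^r\Big[\frac{1-e^{-\nu y}}2+ye^{-\nu y}\Big]y^{-3/2}\,dy,\qquad \gamma_r=\min_{\nu\in[0,\infty]}J_r(\nu).$$
Each $J_r$ is continuous on the compact set $[0,\infty]$. As $r\to\infty$, it increases pointwise to
$$\sqrt{\pi\nu}+\sqrt{\pi/\nu}\ \ge\ 2\sqrt\pi.$$
For any $\delta>0$, the compact sets $\{J_r\le2\sqrt\pi-\delta\}$ are nested and have empty intersection, so they are eventually empty. Thus $\gamma_r\to2\sqrt\pi$.

Integrate (11) against $q^{-3/2}dq$ over $[m^{-1},m^{-1/2}]$. The left side becomes at most $2+\frac12\Gamma(2+L)\ln m$.

On the right side, fix $r$, take $T$ large, and keep only the levels $h$ with
$$rt/m\le h^2\le t/(r\sqrt m).$$
These satisfy $h\ge1$, and their measure under $dh/h$ is $\frac14\ln m-\ln r$. For such $h$, substitute $y=qt/h^2$ and put $\nu=h^2N_t(h)/t$. The range of $y$ contains $[1/r,r]$, and
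$$t^{-3/2}q^{-3/2}\,dq=(th)^{-1}y^{-3/2}\,dy.$$
So the integral over $q$ is at least $\gamma_r/(th)$, whatever the value of $N_t(h)$. Consequently
$$2+\tfrac12\Gamma(2+L)\ln m\ \ge\ \eta\,\gamma_r\,L\,\big(\tfrac14\ln m-\ln r\big).$$
As $T\to\infty$, we have $L,m\to\infty$ and $\eta\to1$. Hence $\Gamma\ge\gamma_r/2-o(1)$, uniformly over all rules. Let $r\to\infty$. ∎

### A.4 PROOF OF THEOREM 4.3

**(a)** Keep the notation of A.3 and let $w^*=\max_tw_t$. For each possible tuple, select one time at which this maximum is attained. Place unit gradients at the selected times and zeros elsewhere. Then (9) gives $\mathbb Ew^*\le2\Gamma\,2^{b/2}$. The all-ones input gives $T\,\mathbb E[1/w^*]\le2\Gamma\sqrt T$. Since $\mathbb Ew^*\cdot\mathbb E[1/w^*]\ge1$, we get $4\Gamma^2\ge(T/2^b)^{1/2}$.

For $w_t=T^{1/4}$, we have $H_T\le T^{1/4}\|g_{1:T}\|_2$. Also $\mathrm{Stab}(H)\le T^{-1/4}\|g_{1:T}\|_1\le T^{1/4}\|g_{1:T}\|_2$, which gives the stated ratio.

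**(b)** Let $n=\lfloor T/2\rfloor$, and let $w^*=\max_{t\le n}w_t$ be attained at $t_0$. Gradients not specified below are zero.

Suppose $w^*\ge n^{1/4}$. Set $g_{t_0}=-1$ and $g_t=n^{-1/2}$ for $n<t\le2n$, and compare with $x^*=-1$. Round $t_0$ contributes $-1$ and leaves $x_{n+1}\ge0$. Every later step has length at most $n^{-3/4}$. So $x_t\ge-1/2$ in at least $n^{3/4}/2$ of these rounds, and the other rounds contribute nonnegative regret. Thus $R(T)\ge n^{1/4}/4-1$, while $\|g_{1:T}\|_2=\sqrt2$.

Suppose $w^*<n^{1/4}$. For $t\le n$, set $g_t=1$ if $x_t\ge0$ and $g_t=-1$ otherwise. This is a fixed sequence because the algorithm is deterministic. Each step points toward an endpoint at distance at least one. Hence
$$|x_t|+|x_{t+1}|\ge|x_{t+1}-x_t|\ge\min\{1,1/w^*\}\ge n^{-1/4}.$$
Against $x^*=0$ we get $R(T)=\sum_{t\le n}|x_t|\ge(n-1)n^{-1/4}/2$, while $\|g_{1:T}\|_2=\sqrt n$. ∎

## B PROOFS FOR FULL MATRIX PROXIMAL FUNCTIONS

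### B.1 PROOF OF PROPOSITION 5.1

The objective is convex and coercive in $\Lambda\succeq0$, so a minimizer exists. Its gradient is $zI-YY^\top$. At a minimizer over the semidefinite cone, the gradient is semidefinite and orthogonal to $\Lambda$. This gives the first two claims of (4). Then $\Lambda=\Lambda YY^\top/z$ gives the rank bound.

For $\|W\|_{\rm op}\le\sqrt z$,
$$\|g\|^2_{H^{-1}}\ge2\langle g,W\rangle-\|W\|^2_H\ge2\langle g,W\rangle-\|W\|^2_K-z\,\mathrm{tr}\Lambda.$$
By (4), both inequalities are equalities at $W=Y$, which proves (5). The objective in (5) is strictly concave, so $Y$ is unique. Therefore $\Lambda=(g-KY)Y^\top/z$ is unique too. ∎

### B.2 AUXILIARY LEMMAS

In this subsection $P=I$, and $Z$ is exponential with mean one.

**Lemma B.1** *Let $H$ be the minimizer for $F_K(Z)$, and let $0<\rho<1$. Then*
$$\mathbb E\|g\|^2_{H^{-1}}\le\mathbb E\,\mathrm{tr}(H-K),\qquad \mathbb E\,\frac{F_K(Z)-F_K(\rho^2Z)}Z\le2\ln(1/\rho)\,\|g\|^2_{K^{-1}}.$$

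**Proof.** Let $\ell(z)\ge0$ be the trace of the optimal increment at weight $z$. As a minimum of affine functions, $F_K$ is concave, with supergradient $\ell(z)$ at $z$. By (5), $F_K(0+)=0$. Therefore $F_K(z)=\int_0^z\ell(u)\,du$. Tonelli's theorem gives
$$\mathbb EF_K(Z)=\int_0^\infty\ell(u)e^{-u}\,du=\mathbb E\ell(Z).$$
The first claim follows because $\|g\|^2_{H^{-1}}\le F_K(Z)$.

For the second claim, bound the density of $Z$ by one. The expectation is at most
$$\int_0^\infty\frac{dz}z\int_{\rho^2z}^z\ell(u)\,du=2\ln(1/\rho)\int_0^\infty\ell(u)\,du.$$
The last integral equals $\sup_zF_K(z)$. This is at most $\|g\|^2_{K^{-1}}$, since $H=K$ is feasible. ∎

To compare two runs of the marginal rule, we use the matrix form of the $\chi^2$-divergence:
$$\Psi_P(K,C)=\mathrm{tr}\big(P(K-C)C^{-1}(K-C)\big)=\mathrm{tr}(PKC^{-1}K)-2\,\mathrm{tr}(PK)+\mathrm{tr}(PC).\tag{12}$$
It is nonnegative, and the substitution of Section 5 turns $\Psi_P$ into $\Psi_I$.

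**Lemma B.2** *Let $K,C\succ0$. Let $H$ and $C'$ be the minimizers for $F_K(z)$ and $F_C(z)$, with the same $g$ and $z$. For $0<\rho<1$,*
$$\Psi_I(H,C')-\Psi_I(K,C)\le\frac{F_C(z)-F_C(\rho^2z)}z-2(1-\rho)\,\mathrm{tr}(H-K).$$

**Proof.** Put $\Lambda=H-K$, $Y=H^{-1}g$ and $Q=I-YY^\top/z$. By (4), $Q\succeq0$ and $Q\Lambda=\Lambda Q=0$. Hence $HQH=KQK$, and
$$H^2=KQK+gg^\top/z,\qquad K^2=KQK+(KY)(KY)^\top/z.$$
Since $C'\succeq C$ and $KQK\succeq0$, it follows that
$$\mathrm{tr}(C'^{-1}H^2)-\mathrm{tr}(C^{-1}K^2)\le\big(\|g\|^2_{C'^{-1}}-\|KY\|^2_{C^{-1}}\big)/z.$$
We also have $F_C(z)=z\,\mathrm{tr}(C'-C)+\|g\|^2_{C'^{-1}}$. The second form of (12) therefore gives
$$\Psi_I(H,C')-\Psi_I(K,C)\le\big(F_C(z)-\|KY\|^2_{C^{-1}}\big)/z-2\,\mathrm{tr}\Lambda.\tag{13}$$

Let $W$ attain the maximum in (5) for $F_C(\rho^2z)$. Then $\|YW^\top\|_{\rm op}\le\rho z$. Using $KY=g-\Lambda Y$ and $\Lambda\succeq0$,
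$$\|KY\|^2_{C^{-1}}\ge2\langle KY,W\rangle-\|W\|_C^2=F_C(\rho^2z)-2\,\mathrm{tr}(\Lambda YW^\top)\ge F_C(\rho^2z)-2\rho z\,\mathrm{tr}\Lambda.$$
Substituting this into (13) proves the lemma. ∎

### B.3 PROOF OF THEOREM 5.1

The first part of Lemma B.1, applied conditionally in each round, gives $\mathbb E\,\mathrm{Stab}(H)\le\mathbb E\,\mathrm{Pen}(H)$. This proves the first inequality in (6).

For the second, put $\rho=e^{-s}$ and $\Delta_t=B_t-B_{t-1}-M_t\succeq0$. We run a second copy of the marginal rule that also receives the increments of $B$. Set $C_0=\epsilon I$ and
$$C_t^-=C_{t-1}+M_t+\Delta_t.$$
Let $C_t$ solve (2) with $C_t^-$ in place of $K_t$ and with the same weight $Z_t$. Then $C_t^-$ is predictable, and $C_t^-\succeq B_t$ by induction.

Let $\Psi_t=\Psi_{P_t}(H_t,C_t)$, with $P_0=P_1$, so that $\Psi_0=0$. We have
$$\begin{aligned}\Psi_{P_t}(K_t,C_t^-)&\le\Psi_{P_t}(H_{t-1}+M_t,\ C_{t-1}+M_t)+\mathrm{tr}(P_t\Delta_t)\\&\le\Psi_{P_t}(H_{t-1},C_{t-1})+\mathrm{tr}(P_t\Delta_t)\\&\le\Psi_{t-1}+\mathrm{tr}(P_t\Delta_t).\end{aligned}$$
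The first inequality uses the second form of (12) and the fact that inversion reverses the order. The second uses the first form: adding $M_t$ to both arguments preserves their difference and decreases the inverse. The third uses $P_t\preceq P_{t-1}$.

Now apply Lemma B.2 in the coordinates where $P_t=I$:
$$\Psi_t\le\Psi_{t-1}+\mathrm{tr}(P_t\Delta_t)+\xi_t-2(1-\rho)\,\mathrm{tr}\big(P_t(H_t-K_t)\big).$$
Here $\xi_t=\big(F_{C_t^-}(Z_t)-F_{C_t^-}(\rho^2Z_t)\big)/Z_t\ge0$, computed in those coordinates. Since $\Psi_T\ge0$, summing over $t$ gives the pathwise bound
$$2(1-\rho)\,\mathrm{Pen}(H)\le\mathrm{Pen}(B)+\sum_t\xi_t.$$
By Lemma B.1 and $C_t^-\succeq B_t$, the conditional expectation of $\xi_t$ before $Z_t$ is drawn is at most $2s\|g_t\|^2_{B_t^{-1}}$. All terms are nonnegative, so taking expectations proves (6). ∎

### B.4 PROOF OF COROLLARY 5.1

Taking $s=1/2$ in (6) gives
$$\mathbb E\tilde R(H)\le\kappa\,\mathbb E\tilde R(B),\qquad \kappa=(1-e^{-1/2})^{-1}<2.5415.\tag{14}$$
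If all $M_t=0$ and $B_0=0$, then $\sqrt{2s}\,B$ is also admissible. Applying (6) to it with $s=5/4$ gives
$$\mathbb E\tilde R(H)\le2\,\mathbb E\,\mathrm{Pen}(H)\le\frac{\sqrt{5/2}}{1-e^{-5/4}}\,\mathbb E\tilde R(B)\le2.22\,\mathbb E\tilde R(B).\tag{15}$$
For fixed data, every deterministic $B$ is predictable. Taking the infimum proves the first two claims.

The last claim is a composition argument in the style of Ben-David et al. (1994). For a fixed data sequence, let $\bar H_t$ be the expectation of the RAMX matrix over an independent set of weights. It is finite, because the proof of Lemma B.1 bounds each expected increment. It depends only on the data up to round $t$, and it is admissible.

The function $\tilde R$ is convex. Jensen's inequality and the result for fixed data give $\tilde R(\bar H)\le\kappa\,\mathrm{OPT}$ on every data sequence. On predictable data, $\bar H$ is a predictable comparator. Applying (14) with $B=\bar H$ gives the factor $\kappa^2<6.46$. ∎

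### B.5 PROOF OF COROLLARY 5.2

We have $\|x_1-x^*\|^2_{H_0}\le\epsilon dD^2$. Bound (7) follows from Proposition 2.1 and (14), with $B_0=0$ and $B_t=A+M_1+\dots+M_t$.

Now let all $M_t=0$, and assume $\mathcal G<\infty$. We use two comparators with $B_0=0$. The constant choice $B_t=(\mathbb EG_T)^{1/2}/D$ has $\mathbb E\tilde R(B)=2D\,\mathrm{tr}\,(\mathbb EG_T)^{1/2}$.

The choice $B_t=(2G_t)^{1/2}/D$ is predictable, and it is admissible because the square root is operator monotone. Concavity of the trace of the square root gives, as in Duchi et al. (2011),
$$\|g_t\|^2_{G_t^{-1/2}}\le2\,\mathrm{tr}\,G_t^{1/2}-2\,\mathrm{tr}\,G_{t-1}^{1/2}.$$
Hence this choice has $\tilde R(B)\le2\sqrt2\,D\,\mathrm{tr}\,G_T^{1/2}$.

Using the better comparator in (15) yields
$$\tfrac12\,\mathbb E\tilde R(H)\le\mathbb E\,\mathrm{Pen}(H)\le2.22\,D\mathcal G.\tag{16}$$
With Proposition 2.1, this proves the regret bound in (8).

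It remains to count the changes. Condition on everything before $Z_t$, and put $\phi=\|K_t^{-1}g_t\|^2_{\rm op}/D^2$. Proposition 5.1 applies with $z=D^2Z_t$. If $Z_t\ge\phi$, the maximizer in (5) is $K_t^{-1}g_t$, so $\Lambda_t=0$.

If $Z_t<\phi$, the identity $K_t^{-1}g_t=(I+K_t^{-1}\Lambda_t)Y$ and the bound $K_t\succeq\epsilon I$ give
$$\mathrm{tr}\Lambda_t\ge\epsilon\big(\sqrt{\phi/Z_t}-1\big).$$
The density of $Z_t$ is decreasing, so $\mathbb E[\sqrt{\phi/Z_t}\mid Z_t<\phi]\ge\int_0^1u^{-1/2}\,du=2$ whenever $\phi>0$. Therefore $\mathbb E\,\mathrm{tr}\Lambda_t\ge\epsilon\Pr(\Lambda_t\ne0)$. Summing over $t$ and using $\mathrm{Pen}(H)=D^2\sum_t\mathrm{tr}\Lambda_t$ in (16) proves the second bound in (8). ∎
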